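# Finite-sample coverage and optimal length for nonparametric prediction intervals under measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ is to be predicted from a contaminated regressor $T=X+U^F$, using a sample whose regressors carry different, heterogeneously distributed errors. All error distributions are known, and $U^F$ has a uniformly continuous density. First, we construct randomized prediction intervals whose coverage, conditionally on $T=x$, is at least $1-\alpha$ for every sample size and every joint distribution of $(X,Y)$. The past errors are arbitrary. Second, we determine the cost of this guarantee over a class of distributions with a bounded response, a Lipschitz response density and $f_T(x)$ bounded below. For every sample size and every collection of past errors, the minimax excess length over the oracle interval is, within constant factors, the smallest value of *bias plus variance* of a linear estimator of $f_T(x)$. Our intervals attain it. When past errors are normal with variance $\sigma^2$ and the future error is normal with variance $\gamma\sigma^2$, $0<\gamma<1$, the rate is $n^{-\gamma/(2-\gamma)}(\log n)^{-1/(2-\gamma)}$. A single error-free observation improves it to $n^{-\gamma}/\log n$.

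**Keywords and phrases.** Measurement errors, nonparametric prediction, conditional coverage, conformal prediction, minimax rates.

**AMS-MS Classification.** 62G15, 62G08, 62C20.

## 1 Introduction

The instrument available when a forecast is made is often not the one that produced the data. Carroll et al. (2009), hereafter CDH, modeled this situation as follows. Past observations are $(W_j,Y_j)$ with $W_j=X_j+U_j$, the future regressor is $T=X+U^F$, and all errors may have different distributions. They proposed a deconvolution estimator of $E(Y|T=x)$, building on Delaigle and Meister (2007, 2008).

Mynbaev and Martins-Filho (2015) observed that a forecast needs a statement of its uncertainty, and studied the limiting distribution of the CDH estimator. Their theorem covers one subfamily of super-smooth errors, which excludes normal errors with unequal variances, and is centered at a ratio of expectations. They note that the parameters of the errors generate a large number of further cases.

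In this paper we quantify the uncertainty of the forecast directly, by an interval for $Y$, and we need no classification of the errors. We make three contributions.

First, we turn the CDH weights, or any other deconvolution weights, into an interval that contains $Y$ with probability at least $1-\alpha$ given $T=x$. This holds for every $n$, every law of $(X,Y)$ and arbitrary known past errors.

Second, we find the optimal length. Let $b$ and $v$ bound the bias and variance of the weights as an estimator of $f_T(x)$. The natural way to secure coverage is to widen an estimated interval by a confidence margin, which costs length of order $b+\sqrt v$. Our interval costs only $b+v$ over the regular class of distributions in Section 3. Conversely, no prediction set with the same guarantee costs less than a constant times $\inf(b+v)$. The constants depend neither on $n$ nor on the past errors.

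Third, we evaluate this quantity. We give a necessary and sufficient condition for it to vanish, and we obtain its rate for normal, ordinary smooth and super-smooth errors. Heterogeneity has an unexpected effect: one accurate observation can change the exponent of $n$.

The closest earlier work is in conformal prediction (Vovk et al., 2005), which gives finite-sample coverage for exchangeable data. Its weighted versions require a known likelihood ratio (Tibshirani et al., 2019), or lose coverage according to the total variation distances between past and future observations (Barber et al., 2023). Here the likelihood ratio depends on the unknown law, the distances do not tend to zero, and deconvolution weights take both signs. Without restrictions on the law of $(T,Y)$, informative coverage conditional on a continuous regressor is impossible (Vovk, 2012; Lei and Wasserman, 2014). Hore and Barber (2025) obtain coverage conditional on a noisy copy of the regressor when the regressors themselves are observed exactly. Sesia et al. (2025) invert a known label noise in classification, with a correction of order $n^{-1/2}$.

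In measurement error models, Jiang and Ma (2024) treat a parametric regression with the same error in the past and the future, and Choi (2026) studies a change of population under a fixed measurement mechanism. Kim and Sen (2026) construct sets for a latent normal mean with asymptotic marginal coverage. We know of no earlier finite-sample guarantee, or lower bound on length, for the CDH model.

Several of our tools are borrowed. The leave-one-out comparison in Lemma 2 is that of Bousquet and Elisseeff (2002), and stopping at a randomized threshold is familiar from differential privacy (Dwork and Roth, 2014). Lemma 4 is a variant of the duality for linear functionals in Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The change of measure in the lower bound follows Brown and Low (1996), and the Cauchy reference measure in Theorem 3 follows Fan (1991).

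Section 2 constructs the intervals and establishes their coverage. Section 3 studies their length, and Section 4 concludes. Proofs are in the appendix.

## 2 Coverage

We write $\|\cdot\|_\infty$ for the supremum norm, $\|\nu\|$ for the total variation of a measure and $|A|$ for the Lebesgue measure of a set. The characteristic functions of $U^F$ and $U_j$ are $\phi_0$ and $\phi_j$, and $S_n=\sum_{j=1}^n|\phi_j|^2$. The letter $c$ denotes positive constants that may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. We fix $\alpha\in(0,1)$ and $x\in\mathbb R$.

### 2.1 The model and the CDH weights

**Assumption 2.1.** *The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with a common unknown law $P$. The errors $U^F,U_1,\dots,U_n$ have known laws and are independent of each other and of these pairs. $U^F$ has a uniformly continuous density $f_0$.*

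In particular, $f_0$ is bounded and vanishes at infinity. Put $k(u)=f_0(x-u)$, so that $f_T(x)=Ek(X)$. When $f_T(x)>0$, the law of $Y$ given $T=x$ is

$$P_x(A)=\frac{E[k(X)1\{Y\in A\}]}{f_T(x)}.$$

A prediction set $\hat C$ is a measurable set built from $\{(W_j,Y_j)\}_{j=1}^n$ and, possibly, independent random numbers. We call it *valid* if

$$EP_x(\hat C)\ge1-\alpha\quad\text{for every }P\text{ with }f_T(x)>0.\tag{2.1}$$

The left side is the probability that $Y\in\hat C$ given $T=x$.

By *weights* we mean bounded Borel functions $\psi=(\psi_1,\dots,\psi_n)$. Define

$$b(\psi)=\sup_u\Big|k(u)-\sum_{j=1}^nE\psi_j(u+U_j)\Big|,\qquad v(\psi)=\sup_u\sum_{j=1}^nE\psi_j^2(u+U_j).\tag{2.2}$$

These bound the bias and variance of $\sum_j\psi_j(W_j)$ as an estimator of $f_T(x)$. Both depend only on the error laws.

The CDH weights with kernel $K$ and bandwidth $h$ are

$$\psi_j(w)=\frac1{2\pi}\int e^{it(w-x)}m(t)\frac{\phi_0(t)\phi_j(-t)}{S_n(t)}\,dt,\tag{2.3}$$

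where $m(t)$ is the Fourier transform of $K$ at $ht$. Suppose that the integrands in (2.3) and $\phi_0$ are integrable, and that the past errors have densities bounded by $c$. Fourier inversion and Plancherel's identity give

$$b(\psi)\le\frac1{2\pi}\int|1-m||\phi_0|,\qquad v(\psi)\le\frac c{2\pi}\int\frac{|m\phi_0|^2}{S_n}.\tag{2.4}$$

The last integral is the quantity $v(h)/n$ of CDH and of Mynbaev and Martins-Filho (2015).

### 2.2 A class of prediction intervals

Take any weights and any numbers $b\ge b(\psi)$ and $v\ge v(\psi)$ with $v>0$. Put

$$p=1-\alpha,\qquad d=\sqrt v,\qquad w_j=\psi_j(W_j),\qquad \hat f=\sum_{j=1}^nw_j,$$

and define

$$\hat G(q)=\sum_{j=1}^nw_j\big(1\{Y_j\le q\}-p\big),\qquad q(\ell)=\inf\{q\in\mathbb R:\hat G(q)\ge\ell\},$$

with $\inf\emptyset=\infty$. With the weights (2.3), $q(0)$ is the conditional quantile obtained by inverting the CDH estimator. Since $\hat G$ is not monotone, one observation can move $q(0)$ a long way. We therefore randomize the level and measure the instability that remains.

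The running maximum $\hat M(y)=\max_{q<y}\hat G(q)$ is nondecreasing, so the sets

$$I_j=\{y:|\hat M(y)|\le d+2|w_j|\}$$

are intervals. Let $P_n$ be the empirical distribution of $Y_1,\dots,Y_n$, and put

$$r_j=\min\{|w_j|,\,w_j^2/d\},\qquad B=\sum_{j=1}^nr_j\big(2\cdot1\{Y_j\in I_j\}+P_n(I_j)\big),$$

$$\hat\pi=\frac4{\alpha\hat f}\Big(B+5b+\frac{10^4v}{\alpha\hat f}\Big)\ \text{ if }\hat f>0,\qquad\hat\pi=\infty\ \text{ otherwise}.$$

Let $\xi$ be uniform on $[-d,d]$ and independent of the data. The upper prediction limit is $\hat q=\infty$ if $\hat\pi>1$. Otherwise, using a further independent draw,

$$\hat q=\begin{cases}q(\xi)&\text{with probability }1-\hat\pi,\\ q(\alpha\hat f/2)&\text{with probability }\hat\pi.\end{cases}\tag{2.5}$$

For a two-sided interval, let $\hat q_+$ be this limit with $\alpha/2$ in place of $\alpha$. Let $-\hat q_-$ be the same limit computed from the responses $-Y_j$, and put $\hat C_\psi=[\hat q_-,\hat q_+]$.

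### 2.3 Main result

**Theorem 1.** *Under Assumption 2.1, for every $n$ and every choice of weights, the sets $(-\infty,\hat q]$ and $\hat C_\psi$ are valid in the sense of (2.1).*

**Remarks:** 1. The past errors may be asymmetric, discrete or heavy-tailed, and their characteristic functions may vanish. No moment, smoothness or support condition is placed on $(X,Y)$. A poor choice of bandwidth lengthens the interval but cannot spoil its coverage.

2. There is no conflict with the impossibility results cited in Section 1. The known error $U^F$ makes $P_x$ a ratio of two linear functionals of $P$.

3. The probability in (2.1) averages over the past sample, as in conformal prediction. The numerical constants in $\hat\pi$ were chosen to keep the proof short, and they are conservative.

## 3 Optimal length

### 3.1 The minimax excess length

In this section responses take values in $[0,1]$, so that lengths are finite. Validity means (2.1) for all laws on $\mathbb R\times[0,1]$, and prediction sets are intersected with $[0,1]$. The benchmark is the oracle interval $C_P=[q_-,q_+]$, whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $P_x$. Length is assessed on the following class.

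**Assumption 3.1.** *Fix $L\ge2$ and $0<\theta\le\|f_0\|_\infty/2$. The class $\mathcal P$ consists of the laws for which*

*(a) $f_T(x)\ge\theta$;*

*(b) for every $u$, the law of $Y$ given $X=u$ has a density on $[0,1]$ that is bounded by $L$ and $L$-Lipschitz there;*

*(c) the density of $P_x$ is at least $1/L$ at $q_-$ and $q_+$.*

No smoothness in $u$ is required, and $X$ need not have a density. Define

$$\mathcal L_n=\inf_{\hat C\text{ valid}}\ \sup_{P\in\mathcal P}\big\{E|\hat C|-|C_P|\big\},\qquad\delta_n=\inf_\psi\{b(\psi)+v(\psi)\}.$$

The first infimum is over all valid prediction sets, whether or not they are intervals.

**Theorem 2.** *Suppose Assumptions 2.1 and 3.1 hold. There are positive constants $c_1,c_2$, depending only on $\alpha,\theta,L$ and $\|f_0\|_\infty$, such that for every $n$ and all laws of $U_1,\dots,U_n$:*

1. *for every choice of weights and every $P\in\mathcal P$,*
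$$E|\hat C_\psi|\le|C_P|+c_2(b+v),\qquad EP_x(\hat C_\psi)\le1-\alpha+c_2(b+v);$$
2. $c_1\delta_n\le\mathcal L_n\le c_2\delta_n$.

**Remarks:** 1. The optimal weights balance the bias against the variance, rather than against the standard deviation. They depend only on the error laws, so no unknown smoothness has to be estimated.

2. The lower bound holds at a law for which $C_P$ is the shortest set of $P_x$-probability $1-\alpha$. It compares two laws with the same distribution of $X$, so it persists when that distribution is known.

3. Theorems 1 and 2 hold, with the same proofs, when $X$ is a vector.

### 3.2 Asymptotic behavior of $\delta_n$

For a finite signed measure $\nu$ and a finite positive measure $\rho$, let $\nu_j$ and $\rho_j$ be their convolutions with the law of $U_j$. Put $\chi_j^2(\nu,\rho)=\int(d\nu_j/d\rho_j)^2d\rho_j$, with the value $\infty$ unless $\nu_j\ll\rho_j$.

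**Corollary 1.** *Let Assumptions 2.1 and 3.1 hold for an infinite sequence $U_1,U_2,\dots$. Then $\mathcal L_n\to0$ if and only if $\nu*f_0\equiv0$ for every pair $(\nu,\rho)$ with $\sum_{j=1}^\infty\chi_j^2(\nu,\rho)<\infty$.*

*If there are finitely many error laws, each occurring infinitely often, this holds if and only if $\phi_0$ vanishes on every open interval on which all the $\phi_j$ vanish.*

For explicit rates beyond the normal case we use the following condition.

**Assumption 3.2.** *The past errors have finitely many laws. Each has a bounded density and accounts for at least a fixed positive fraction of the sample. The function $\phi_*=\max_{j\ge1}|\phi_j|$ has no zeros. For large $t$, $\phi_0(t)>0$ and the $\phi_j$ are continuously differentiable; put $\dot\phi_*=\max_{j\ge1}|\phi_j'|$.*

**Theorem 3.** *Suppose Assumption 2.1 holds.*

1. *Let $U^F\sim N(0,\gamma\sigma^2)$ with $0<\gamma<1$. Let $U_j\sim N(0,\sigma_j^2)$ with $\sigma_j\ge\sigma$, and with equality for at least a fixed positive fraction of the sample. Then*
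$$\delta_n\asymp n^{-\gamma/(2-\gamma)}(\log n)^{-1/(2-\gamma)}.$$
2. *If in part 1 the single error $U_1$ is replaced by zero, then $\delta_n\asymp n^{-\gamma}/\log n$.*
3. *Under Assumption 3.2, suppose that as $t\to\infty$, $\phi_0(t)\asymp t^{-\beta_0}$ with $\beta_0>1$, $\phi_*(t)\asymp t^{-\beta}$ and $\dot\phi_*(t)=O(t^{-\beta})$. Then*
$$\delta_n\asymp n^{-(\beta_0-1)/(2\beta-\beta_0)}\ \text{ if }\beta_0<\beta+\tfrac12,\qquad\delta_n\asymp n^{-1}\ \text{ if }\beta_0>\beta+\tfrac12.$$
4. *Under Assumption 3.2, suppose that as $t\to\infty$, $-\log\phi_0(t)\sim\mu_0t^{\lambda_0}$, $-\log\phi_*(t)\sim\mu t^\lambda$ and $\dot\phi_*\le\phi_*^{1-o(1)}$, all four parameters being positive. Then*
$$\begin{aligned}-\log\delta_n&\sim\mu_0\Big(\frac{\log n}{2\mu}\Big)^{\lambda_0/\lambda}&&\text{if }\lambda_0<\lambda,\\ -\log\delta_n&\sim\frac{\mu_0}{2\mu-\mu_0}\log n&&\text{if }\lambda_0=\lambda,\ \mu_0\le\mu,\end{aligned}$$
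*and $\delta_n\asymp n^{-1}$ in the remaining cases.*

Subject to Assumption 3.2 and the bound on derivatives, part 4 covers every ordering of the super-smooth parameters considered by Mynbaev and Martins-Filho (2015).

**Example.** Suppose past regressors are measured once with normal error, and the future regressor is the average of two such measurements, so that $\gamma=1/2$. We omit logarithmic factors. The proof of Theorem 3 shows that the smallest margin $b+\sqrt v$ is of order $n^{-1/4}$. The optimal excess length is $n^{-1/3}$. With one exactly measured regressor it becomes $n^{-1/2}$. That observation supplies an unbiased estimate of the bias of all the others, and the price is only the square of that bias.

## 4 Summary

With known error laws and a uniformly continuous future error density, one can predict with finite-sample conditional coverage, whatever the distribution of $(X,Y)$ and however heterogeneous the past errors. Over the class in Assumption 3.1, the unavoidable excess length is of order $\delta_n$, and a randomized inversion of a linear deconvolution estimator attains it. We have not treated estimated error laws or the best numerical constants.

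## Appendix - Proofs

Write $f=f_T(x)$ and $F(q)=P_x((-\infty,q])$. For $q\in[-\infty,\infty]$ put

$$G(q)=f\,(F(q)-p),\qquad\bar G(q)=E\hat G(q),\qquad D=\sup_q|\hat G(q)-\bar G(q)|,\qquad R=\sum_jr_j.$$

At a random point, $G$ and $\bar G$ are these nonrandom functions evaluated at that point. Conditioning on $(X_j,Y_j)$ in (2.2) gives

$$|\bar G-G|\le b,\qquad|E\hat f-f|\le b,\qquad\sum_jEw_j^2\le v.\tag{A.1}$$

We have $y\le q(\ell)$ if and only if $\hat M(y)<\ell$. Also, $\hat G(q(\ell))\ge\ell$ whenever $q(\ell)<\infty$. The symbols $\hat G_j,\hat M_j,D_j$ denote $\hat G,\hat M,D$ computed without observation $j$. Thus $|\hat M-\hat M_j|\le|w_j|$.

**Lemma 1.** *$ED^2\le16v$, $ED_j^2\le16v$, $ER\le d$ and $ER^2\le2v$.*

*Proof.* Let $\varepsilon_j$ be independent random signs. By symmetrization, the $L_2$ norm of $D$ is at most twice that of $\sup_q|\sum_j\varepsilon_jw_j(1\{Y_j\le q\}-p)|$. Write
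$$1\{Y_j\le q\}-p=\alpha1\{Y_j\le q\}-p1\{Y_j>q\}.$$
Given the data, each of the two resulting sums runs through partial sums of independent centered terms. Doob's inequality bounds the $L_2$ norm of each supremum by $2d$. Since $\alpha+p=1$, the bound for $D$ follows, and $D_j$ is treated in the same way.

Finally, $ER\le v/d=d$. The $r_j$ are independent, so the variance of $R$ is at most $\sum_jEw_j^2\le v$. □

The next lemma shows that $B$ controls the bias caused by choosing the limit from the data. Let $P_Y$ be the law of $Y$, and define

$$e=\hat G(q(\xi))-\bar G(q(\xi)),\qquad B^\circ=\sum_jr_j\big(2\cdot1\{Y_j\in I_j\}+P_Y(I_j)\big).$$

**Lemma 2.** *$|Ee|\le EB^\circ$. If $b\le f/10$, then $E|B-B^\circ|\le4v/f$.*

*Proof.* Let $(w_j',Y_j')_{j\le n}$ be a copy of $(w_j,Y_j)_{j\le n}$, independent of everything else. Then

$$Ee=\sum_jE\big[w_j1\{\hat M(Y_j)<\xi\}-w_j'1\{\hat M(Y_j')<\xi\}\big].$$

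The $j$th term becomes zero if $\hat M$ is replaced by $\hat M_j$. This replacement changes the indicator at $y$ only if $|\hat M_j(y)-\xi|\le|w_j|$. Let $\kappa_j(y,t)$ be the probability, over $\xi$ alone, that $|\hat M_j(y)-\xi|\le t$. We obtain

$$|Ee|\le\sum_jE\big[|w_j|\kappa_j(Y_j,|w_j|)+|w_j'|\kappa_j(Y_j',|w_j|)\big].$$

The function $\kappa_j$ is nondecreasing in $t$. Considering the larger of $|w_j|$ and $|w_j'|$,

$$|w_j'|\kappa_j(Y_j',|w_j|)\le|w_j'|\kappa_j(Y_j',|w_j'|)+|w_j|\kappa_j(Y_j',|w_j|).$$

The first term on the right has the same expectation as $|w_j|\kappa_j(Y_j,|w_j|)$, because $\kappa_j$ does not involve observation $j$. Moreover, $\kappa_j(y,t)\le\min\{1,t/d\}$, and it vanishes unless $|\hat M_j(y)|\le d+t$. Hence

$$|w_j|\kappa_j(y,|w_j|)\le r_j1\{y\in I_j\}.$$

This proves the first claim.

Let $K_n$ be the Kolmogorov distance between $P_n$ and $P_Y$. The inequality $\Pr(K_n>t)\le2e^{-2nt^2}$ of Massart (1990) gives $EK_n^2\le1/n$. Since the $I_j$ are intervals, $|B-B^\circ|\le2RK_n$, and therefore $E|B-B^\circ|\le2\sqrt{2v/n}$. By (A.1) and the Cauchy–Schwarz inequality, $0.9f\le E\hat f\le\sqrt{nv}$. So $\sqrt{v/n}\le v/(0.9f)$, and the second claim follows. □

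**Proof of Theorem 1.** It suffices to treat $\hat q$, since the two-sided claim then follows by adding two error probabilities. Put $s=\max\{10b,100d\}$. By the definition of $\hat\pi$,

$$\hat\pi\le1\quad\text{implies}\quad\alpha\hat f\ge2s.\tag{A.2}$$

*Case 1: $\alpha f\le s$.* If $\hat\pi\le1$, then $\alpha(\hat f-E\hat f)\ge s-b\ge90d$. By Chebyshev's inequality this has probability at most $\alpha^2/8100$. Thus $\hat q=\infty$ with probability at least $1-\alpha$, and (2.1) holds.

*Case 2: $\alpha f>s$.* Now $b\le\alpha f/10$ and $v\le10^{-4}(\alpha f)^2$. Let $H$ and $\bar e$ be the conditional expectations of $G(\hat q)$ and $e$ given the data. Note that $|\bar e|\le D$. We must show that $EH\ge0$.

If $\hat\pi>1$, then $H=\alpha f$. If $\hat\pi\le1$, then by (A.2) the value $\hat G(\infty)=\alpha\hat f$ exceeds both $\xi$ and $\alpha\hat f/2$, so both levels in (2.5) are reached. Since $E\xi=0$, (A.1) gives

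$$H\ge-(1-\hat\pi)\bar e+\hat\pi(\alpha\hat f/2-D)-b\ \ge\ -\bar e+\hat\pi(\alpha\hat f/2-2D)-b.\tag{A.3}$$

Using the first inequality in (A.3), we see that $H\ge-D-b$ whatever the value of $\hat\pi$.

Let $Z=2D+3R$ and $\mathcal A=\{Z\le\alpha f/5\}$. By Lemma 1, $EZ^2\le(8+3\sqrt2)^2v\le150v$. Consequently,

$$\Pr(\mathcal A^c)\le\frac{3750v}{(\alpha f)^2}\le\frac12,\qquad EZ1_{\mathcal A^c}\le\frac{750v}{\alpha f}.\tag{A.4}$$

Since $B\le3R$, we always have

$$H+\bar e-B\ge-Z-b.\tag{A.5}$$

We claim that on $\mathcal A$

$$H+\bar e-B\ge b+\frac{5000v}{\alpha f}.\tag{A.6}$$

If $\hat\pi>1$, the left side is at least $\alpha f-Z\ge0.8\alpha f$, while the right side is at most $0.6\alpha f$.

Suppose $\hat\pi\le1$. From $\alpha|\hat f-E\hat f|\le D\le\alpha f/10$ and (A.1) we get $0.8f\le\hat f\le1.2f$. Hence $2D\le\alpha\hat f/4$, and (A.3) yields

$$H+\bar e\ge\frac{\hat\pi\alpha\hat f}4-b=B+4b+\frac{10^4v}{\alpha\hat f}.$$

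This implies (A.6).

Combining (A.4)–(A.6),

$$E(H+\bar e-B)\ge\frac12\Big(b+\frac{5000v}{\alpha f}\Big)-\frac b2-\frac{750v}{\alpha f}=\frac{1750v}{\alpha f}.$$

By Lemma 2, $E(\bar e-B)\le4v/f$. Therefore $EH\ge0$. □

**Lemma 3.** *Suppose parts (a) and (b) of Assumption 3.1 hold, $F(q^*)=p$ and $F'(q^*)\ge1/L$. Let $\tilde q$ be the point of $[0,1]$ nearest to $\hat q$. Then*

$$EF(\hat q)-p,\qquad E(F(\hat q)-p)^2,\qquad E\tilde q-q^*$$

*are each at most $c(b+v)$, where $c$ depends only on $\alpha,\theta,L$ and $\|f_0\|_\infty$.*

*Proof.* The three quantities are bounded by one. We may therefore assume that $b+v$ is so small that $b\le f/10$ and $d\le\min\{1,pf/4\}$. The density $F'$ is a mixture of the densities in (b), so it is $L$-Lipschitz. Together with the monotonicity of $F$, this gives

$$|y-q^*|\le c|G(y)|\quad\text{for }y\in[0,1].\tag{A.7}$$

*The size of $B$.* Since $E|w_j|\le d$, we have $|\hat G_j-G|\le D_j+b+d$. The same bound holds for $|\hat M_j-G|$, because $G$ is continuous and nondecreasing. On $I_j$ we have $|\hat M_j|\le d+3|w_j|$. Hence $I_j\cap[0,1]$ is contained in

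$$J_j=\{y\in[0,1]:|G(y)|\le2d+b+3|w_j|+D_j\}.$$

Given $X_j$, $U_j$ and the other observations, $J_j$ and $r_j$ are fixed, and $Y_j$ has a density bounded by $L$. The density of $P_Y$ is also bounded by $L$. By (A.7),

$$EB^\circ\le c\sum_jEr_j(d+b+|w_j|+D_j).$$

Now $r_j(d+|w_j|)\le2w_j^2$. By independence and Lemma 1, $Er_jD_j\le4Ew_j^2$. Also, $\sum_jEr_j\le d\le1$. With Lemma 2 we conclude that

$$|Ee|+EB\le c(b+v).\tag{A.8}$$

*The overshoot.* The responses are almost surely distinct. If $q(\xi)$ is finite, it equals some $Y_j$, and

$$\hat M(Y_j)<\xi\le\hat G(Y_j)\le\hat M(Y_j)+|w_j|.$$

Given the data, this event requires $Y_j\in I_j$ and has probability at most $\min\{1,|w_j|/d\}$. On it, $\hat G(q(\xi))-\xi\le|w_j|$. If $q(\xi)=\infty$, this difference is negative. If $q(\xi)=-\infty$, it is at most $(d-p\hat f)_+$.

We have $pE\hat f-d\ge pf/2$. The inequality $(z-a)_+\le z^2/(4a)$, valid for $a>0$, then gives $E(d-p\hat f)_+\le cv$. Thus $E\hat G(q(\xi))\le EB+cv$, and by (A.1) and (A.8),

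$$EG(q(\xi))\le c(b+v).\tag{A.9}$$

*The fluctuation.* The function $\hat G$ is below $\xi$ to the left of $q(\xi)$, and is at least $\xi$ at $q(\xi)$ when $q(\xi)<\infty$. Since $G$ is continuous and $G(-\infty)<0<G(\infty)$, it follows that $|G(q(\xi))|\le d+b+D$, including when $q(\xi)$ is infinite. Hence

$$EG(q(\xi))^2\le c(b+v).\tag{A.10}$$

*Conclusion.* By Chebyshev's inequality and (A.8),

$$\Pr(\hat q\ne q(\xi))\le E\min\{1,\hat\pi\}\le\Pr(\hat f<f/2)+c(EB+b+v)\le c(b+v).$$

Together with (A.9) and (A.10), this proves the first two bounds.

For the third, $F(\tilde q)=F(\hat q)$, and Taylor's formula with (A.7) gives

$$F'(q^*)(\tilde q-q^*)\le F(\hat q)-p+c(F(\hat q)-p)^2.$$

Take expectations and use $F'(q^*)\ge1/L$. □

Let $\mathcal K$ be the set of pairs $(\nu,\rho)$ with $\|\nu\|\le1$, $\rho\ge0$ and $\|\rho\|\le1$. For such a pair put $\Delta=\int k\,d\nu$ and $\chi^2=\sum_{j\le n}\chi_j^2(\nu,\rho)$.

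**Lemma 4.** *$\delta_n=\max_{\mathcal K}(\Delta-\chi^2/4)$. In particular, every pair in $\mathcal K$ with $\Delta>0$ satisfies*

$$\delta_n\ge\tfrac34\min\{\Delta,\Delta^2/\chi^2\}.\tag{A.11}$$

*Moreover, $\delta_n\ge c/n$.*

*Proof.* For any weights and any pair with $\chi<\infty$, the Cauchy–Schwarz inequality gives

$$\Delta\le b(\psi)+\sum_j\int\psi_j\,d\nu_j\le b(\psi)+\chi\sqrt{v(\psi)}.\tag{A.12}$$

The right side is at most $b(\psi)+v(\psi)+\chi^2/4$. Hence $\delta_n\ge\Delta-\chi^2/4$.

For the converse, restrict the $\psi_j$ to the space $C_0$ of continuous functions vanishing at infinity, and let

$$\Phi(\psi;\nu,\rho)=\Delta-\sum_j\Big(\int\psi_j\,d\nu_j-\int\psi_j^2\,d\rho_j\Big).$$

The functions $k(u)$, $E\psi_j(u+U_j)$ and $E\psi_j^2(u+U_j)$ belong to $C_0$. So $\Phi$ is affine and weak-\* continuous on the weak-\* compact convex set $\mathcal K$. It is also convex and continuous in $\psi$. By the minimax theorem of Sion (1958),

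$$\max_{\mathcal K}\inf_\psi\Phi=\inf_\psi\max_{\mathcal K}\Phi=\inf_{\psi\in C_0^n}\{b(\psi)+v(\psi)\}\ge\delta_n.$$

The Riesz representation theorem in $L_2(\rho_j)$ shows that

$$\sup_{\psi_j\in C_0}\Big(\int\psi_j\,d\nu_j-\int\psi_j^2\,d\rho_j\Big)=\chi_j^2/4.$$

Thus $\inf_\psi\Phi=\Delta-\chi^2/4$, which proves the identity.

To obtain (A.11), multiply $\nu$ by $\min\{1,\Delta/\chi^2\}$. For the last claim, take $\nu=\rho$ to be the unit mass at a maximizer of $k$. Then $\Delta=\|f_0\|_\infty$ and $\chi^2=n$. □

**Proof of Theorem 2.** 1. Apply Lemma 3, with $\alpha/2$ in place of $\alpha$, to the responses $Y$ and $1-Y$. This bounds the expected displacement of each endpoint, and the coverage of each one-sided limit.

The length and coverage of $\hat C_\psi$ are the corresponding differences, unless $\hat q_->\hat q_+$. In that event one of $|F(\hat q_\pm)-F(q_\pm)|$ is at least $(1-\alpha)/2$. By Lemma 3 and Markov's inequality, this has probability at most $c(b+v)$. Part 1 follows.

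2. For the upper bound, choose weights with $b+v\le2\delta_n$ and use Theorem 1 and part 1.

For the lower bound, let $(\nu,\rho)$ attain the maximum in Lemma 4. Then

$$\delta_n\le\Delta\le\|f_0\|_\infty,\qquad\chi^2\le4\Delta.$$

Let $\Pi$ be the probability measure obtained from $(|\nu|+\rho)/4$ by placing the remaining mass at a maximizer of $k$. Then $f=\int k\,d\Pi$ lies between $\|f_0\|_\infty/2$ and $\|f_0\|_\infty$.

Let $a(y)=\frac32-2|y-\frac12|$ on $[0,1]$. Let $P$ be the law under which $X\sim\Pi$ and $Y$ is independent of $X$ with density $a$. Then $P\in\mathcal P$, and $C_P=\{a\ge t_0\}$ for some $t_0\in(\frac12,\frac32)$.

For a set $C\subset[0,1]$, put $\Gamma(C)=\int_Ca-p$ and $m(C)=|C\triangle C_P|$. Since $|\{|a-t_0|\le t\}|\le2t$ for all $t\ge0$,

$$t_0(|C|-|C_P|)=\Gamma(C)+\int_{C\triangle C_P}|a-t_0|\ \ge\ \Gamma(C)+\frac{m(C)^2}4.$$

Let $\hat C$ be valid, and put $\mathcal E=E_P|\hat C|-|C_P|$. Validity at $P$ gives $E_P\Gamma(\hat C)\ge0$. Therefore

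$$E_P\Gamma(\hat C)\le\tfrac32\mathcal E,\qquad E_Pm(\hat C)^2\le6\mathcal E.\tag{A.13}$$

Now put $g(y)=p-1\{y\in C_P\}$, so that $|g|\le1$ and $\int ag=0$. Define

$$Q(du,dy)=a(y)\big[\Pi(du)+\tfrac14g(y)\nu(du)\big]dy.$$

This is a probability measure under which $X\sim\Pi$. The density of $Q_x$ is $a(1+\eta g)$, where $\eta=\Delta/(4f)\le1/2$. In particular,

$$Q_x(C_P)=p-\alpha p\eta.$$

Since $\Pi\ge\rho/4$, the chi-square divergence of $(W_j,Y_j)$ under $Q$ from its law under $P$ is at most $\frac1{16}\chi_j^2(\nu,\Pi)\le\frac14\chi_j^2(\nu,\rho)$. For the whole sample, including any independent random numbers, the divergence is therefore at most $e^{\chi^2/4}-1\le c\Delta$.

Let $V=Q_x(\hat C)-Q_x(C_P)$. Then

$$|V|\le3m(\hat C),\qquad|V-\Gamma(\hat C)|\le\tfrac32\eta\,m(\hat C).$$

Validity at $Q$, the Cauchy–Schwarz inequality and (A.13) give

$$\alpha p\eta\le E_QV\le E_PV+\big(c\Delta\,E_PV^2\big)^{1/2}\le\tfrac32\mathcal E+c(\eta+\sqrt\Delta)\sqrt{\mathcal E}.$$

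Since $\eta\asymp\Delta$ and $\Delta\le\|f_0\|_\infty$, this says that $\Delta\le c(\mathcal E+\sqrt{\Delta\mathcal E})$. Hence $\mathcal E\ge c_1\Delta\ge c_1\delta_n$. □

**Proof of Corollary 1.** By the proof of Lemma 4, the functions $\Delta-\frac14\sum_{j\le n}\chi_j^2$ are upper semicontinuous on the compact set $\mathcal K$. They decrease with $n$. Their maxima $\delta_n$ therefore converge to the maximum of $\Delta-\frac14\sum_{j=1}^\infty\chi_j^2$.

Multiplying $\nu$ by a small constant of suitable sign shows that this maximum is positive exactly when some pair has a finite sum and $\Delta=(\nu*f_0)(x)\ne0$. Translating both measures leaves every $\chi_j^2$ unchanged. With Theorem 2, this proves the first claim.

If every law occurs infinitely often, the sum is finite exactly when $\nu_j=0$ for all $j$. This means that all the $\phi_j$ vanish on the open set where the Fourier transform of $\nu$ is nonzero. The stated condition then gives $\nu*f_0\equiv0$.

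If the condition fails, then $\phi_0(t_1)\ne0$ at some point $t_1$ of an open interval on which all the $\phi_j$ vanish. Take $\nu$ whose Fourier transform is a smooth even bump, supported close to $\pm t_1$ and nonzero at $t_1$. Then all $\nu_j=0$, but $\nu*f_0\not\equiv0$. □

**Proof of Theorem 3.** By translation we may take $x=0$. Let $\omega\ge1$.

1. Apply (2.3), with $m=1_{[-\omega,\omega]}$, to the observations with $\sigma_j=\sigma$, and give the others zero weight. Bound each $\psi_j$ by the integral of the modulus of its integrand. This gives

$$b(\psi)\le\frac c\omega e^{-\gamma\sigma^2\omega^2/2},\qquad v(\psi)\le\frac c{n\omega^2}e^{(1-\gamma)\sigma^2\omega^2}.\tag{A.14}$$

For the lower bound, let $\varphi_s$ be the $N(0,s)$ density. Let $\rho$ and $\nu$ have densities $\varphi_{\omega^2}(u)$ and $\cos(\omega u)\varphi_{\omega^2}(u)$. Then

$$(\nu*\varphi_s)(w)=\varphi_{\omega^2+s}(w)\cos\Big(\frac{\omega^3w}{\omega^2+s}\Big)\exp\Big(-\frac{\omega^4s}{2(\omega^2+s)}\Big).$$

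The ratio $\omega^4s/(\omega^2+s)$ increases with $s$ and lies between $\omega^2s-s^2$ and $\omega^2s$. Hence

$$\Delta\ge\frac c\omega e^{-\gamma\sigma^2\omega^2/2},\qquad\chi^2\le cne^{-\sigma^2\omega^2}.\tag{A.15}$$

Choose $\omega$ so that $e^{(1-\gamma/2)\sigma^2\omega^2}=n\omega$ and $\omega^2\asymp\log n$. All four bounds in (A.14) and (A.15) are then of order

$$\omega^{-1}(n\omega)^{-\gamma/(2-\gamma)}\asymp n^{-\gamma/(2-\gamma)}(\log n)^{-1/(2-\gamma)}.$$

Part 1 follows from (A.11).

If instead $\sigma^2\omega^2=\log n$, then (A.12), (A.14) and (A.15) show that $\inf_\psi\{b(\psi)+\sqrt{v(\psi)}\}\asymp n^{-\gamma/2}(\log n)^{-1/2}$, as stated in the Example.

2. Take $\sigma^2\omega^2=\log n$. Use the weights of part 1 for $j\ge2$, and set

$$\psi_1(u)=k(u)-\sum_{j\ge2}E\psi_j(u+U_j).$$

Since $U_1=0$, the bias is now zero. The new $v(\psi)$ is at most the square of the first bound in (A.14) plus the second, and so is at most $cn^{-\gamma}/\log n$.

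For the pair used in part 1, $\chi_1^2\le1$ because $|\nu|\le\rho$. Thus $\chi^2\le c$, and (A.11) with (A.15) gives the matching lower bound.

3. Under Assumption 3.2, $S_n\ge cn\phi_*^2$. By (2.4) with $m=1_{[-\omega,\omega]}$,

$$\delta_n\le c\int_\omega^\infty|\phi_0|+\frac cn\int_0^\omega\frac{|\phi_0|^2}{\phi_*^2}.\tag{A.16}$$

For a lower bound, fix a smooth nonzero $\zeta\ge0$ supported in $[0,1]$. Let $\omega$ be large, $z\ge1$ and $I=[\omega,\omega+z]$. Let $\nu$ have Fourier transform $\hat\nu(t)=c\,\zeta((|t|-\omega)/z)$, with $c$ so small that $\|\nu\|\le1$ for all $\omega$ and $z$. Then

$$\Delta=\frac1{2\pi}\int\phi_0\hat\nu\ge cz\min_I\phi_0.$$

Let $\rho$ be the standard Cauchy law. As there are finitely many error laws, each $\rho_j$ has a density of at least $c/(1+w^2)$. By Plancherel's identity,

$$\chi_j^2\le c\int\big(|\hat\nu\phi_j|^2+|(\hat\nu\phi_j)'|^2\big)\le cz\max_I(\phi_*+\dot\phi_*)^2.$$

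Now (A.11) gives

$$\delta_n\ge cz\min\Big\{\min_I\phi_0,\ \frac{\min_I\phi_0^2}{n\max_I(\phi_*+\dot\phi_*)^2}\Big\}.\tag{A.17}$$

If $\beta_0<\beta+1/2$, take $z=\omega=n^{1/(2\beta-\beta_0)}$. Both (A.16) and (A.17) are then of order $\omega^{1-\beta_0}$. If $\beta_0>\beta+1/2$, let $\omega\to\infty$ in (A.16) and use $\delta_n\ge c/n$ from Lemma 4.

4. Use (A.16), and (A.17) with $z=1$.

Suppose $\lambda_0<\lambda$, and fix $\epsilon\in(0,1)$. In (A.16) take $2\mu\omega^\lambda=(1-\epsilon)\log n$. The second term is at most $n^{-\epsilon+o(1)}$, which is negligible compared with $\exp\{-(1+o(1))\mu_0\omega^{\lambda_0}\}$, the order of the first. In (A.17) take $2\mu\omega^\lambda=(1+\epsilon)\log n$. The denominator is then at most $n^{-\epsilon+o(1)}$, so the minimum is $\exp\{-(1+o(1))\mu_0\omega^{\lambda_0}\}$. Let $\epsilon\to0$.

If $\lambda_0=\lambda$ and $\mu_0\le\mu$, take $(2\mu-\mu_0)\omega^\lambda=\log n$. Both bounds are then $n^{-\mu_0/(2\mu-\mu_0)+o(1)}$.

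In the remaining cases $\phi_0/\phi_*$ is square integrable. Letting $\omega\to\infty$ in (A.16) and using Lemma 4 gives $\delta_n\asymp1/n$. □
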